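# Mobility Improves Data Offloading in Cache-Assisted D2D Networks: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Song and Letaief showed that faster user movement raises the data offloading ratio of a device-to-device (D2D) caching network. In their model, user pairs have independent stationary timelines with exponential contact and inter-contact durations, and all speeds are scaled by a common factor. The transmission rate is fixed, and the delay threshold exceeds the download time of a file. Their proof concerns a beta approximation of the ratio, and relies on an explicit variance expansion and a sign analysis involving the digamma function. This paper replaces both computations by one averaging inequality for processes with stationary independent increments. Under the same model, the argument covers the exact ratio as well as its approximation. Both increase strictly with the speed, provided that some user requests, with positive probability, a file that it lacks and one of its contacts stores. Otherwise, both are constant.

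## I. Introduction

When mobile devices store popular files, a request can often be served by a nearby device, which relieves the base station (BS). The expected share of requested data served without the BS is called the *data offloading ratio*. Mobility acts on it in two opposite ways: faster users meet more often, but each meeting is shorter. The mean time available for downloading does not change, so the net effect is not evident.

Wang *et al.* [1, Proposition 2] showed that the net effect is positive, after replacing the available time by a beta random variable with the same mean and variance. The objective of this paper is to give a simpler proof of their theorem, one that also applies before the approximation is made.

### A. Related Works

The theorem was proved in [2] for identical user pairs, and in [1] for heterogeneous ones. The proof in [1] computes the variance of the communication duration, expands it over subsets of users, and differentiates in the speed. It then differentiates an incomplete beta integral in its shape parameter, and finds the sign of the result by following sign changes through successive derivatives. The exact ratio is examined there by simulation.

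The comparison of beta distributions in the second step is also known in probability. Letac and Piccioni [3] obtain its non-strict form from a convex-order theorem for Dirichlet means. It can also be derived from the density-crossing criterion of Karlin and Novikoff [4]. We claim no novelty for this comparison. These routes leave the variance to be treated separately, and they do not reach the exact ratio.

Speeding up a Markov environment has long been studied in queueing theory; see [5] for a monotonicity theorem and [6] for counterexamples in general environments. Closest in method to this paper is the work of Holmes and Peres [7]. They use exchangeability of excursions to prove that a uniform speed-up shortens the expected multiple-cover time of a Markov chain.

Our ingredients are classical. Measuring the time spent in one phase against the time spent in the other goes back to Takács [8]. The beta–gamma algebra and the gamma process are reviewed in [9]. The averaging inequality is a strict form of a standard consequence of the reverse martingale, or harness, property of Lévy processes; see [10].

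### B. Contributions

The contributions are as follows.

- We show that the exact and the approximate offloading loss of a request are both constant multiples of $\mathbb E[W(t)^+]/t$, for suitable processes $W$ with stationary independent increments. Here $x^+=\max(x,0)$. In the exact case $t$ is the speed, and in the approximate case it is the concentration of the beta distribution.
- We deduce the theorem of [1], with strict monotonicity and heterogeneous rates, from the single fact that $\mathbb E[W(t)^+]/t$ decreases. The proof computes no variance and differentiates nothing.
- The same steps prove the theorem for the exact ratio in the model of [1].

No result of [1] is used. Beyond elementary probability, we need only basic properties of finite Markov chains and the existence of the gamma process.

### C. Organization

Section II recalls the model. Section III gives the two representations, and Section IV derives the effect of the speed. Section V concludes, and the Appendix proves the three supporting lemmas.

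## II. System Model and Performance Metric

This section restates the setting of [1]. Time is measured in units of the delay threshold, so that $\tau_0=1$.

### A. Mobility Model

Let $\mathcal S$ be a set of $N_u$ users. At the reference speed, write $H_{i,j}(t)=1$ if users $i$ and $j$ are in contact at time $t$, and $H_{i,j}(t)=0$ otherwise. A pair that never meets has $H_{i,j}\equiv0$. Any other pair is said to *have contacts*. Its contact and inter-contact durations are independent and exponential, with rates $\lambda^C_{i,j},\lambda^I_{i,j}\in(0,\infty)$, so $H_{i,j}$ is a two-state Markov chain. The chains of different pairs are independent, and they are stationary when a request is made.

If all users travel their trajectories $\mu>0$ times as fast, the state at time $t$ becomes $H_{i,j}(\mu t)$. Equivalently, all rates are multiplied by $\mu$.

### B. Caching and File Transmission Model

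The library $\mathcal F$ consists of finitely many files of size $F$. The cache placement is arbitrary and fixed, with $x_{j,f}=1$ if user $j$ stores file $f$, and $x_{j,f}=0$ otherwise. User $i$ requests file $f$ with probability $p^r_{i,f}$. If $x_{i,f}=0$, it downloads at rate $r_0$ whenever it is in contact with a member of

$$\mathcal J_{i,f}=\{j\ne i:\ x_{j,f}=1,\ \text{and } i,j \text{ have contacts}\}.$$

The BS supplies whatever is missing at the delay threshold. As in [1], $r_0$ does not depend on $\mu$, and

$$q=\frac{F}{r_0\tau_0}\in(0,1).$$

### C. Performance Metric

The *communication duration* of a request at speed $\mu$ is

$$Y_\mu=\int_0^1\mathbf 1\{H_{i,j}(\mu t)=1\text{ for some }j\in\mathcal J_{i,f}\}\,dt,$$

where the indices $i,f$ are suppressed. The exact data offloading ratio is

$$\mathcal R(\mu)=\frac1{N_u}\sum_{i\in\mathcal S}\sum_{f\in\mathcal F}p^r_{i,f}\big[x_{i,f}+(1-x_{i,f})\mathcal R_{i,f}(\mu)\big],\qquad \mathcal R_{i,f}(\mu)=\mathbb E[\min(Y_\mu/q,1)].\tag{1}$$

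Suppose that $\mathcal J_{i,f}\neq\varnothing$. By stationarity, $Y_\mu$ has mean $m=1-p$ at every speed, where

$$p=\prod_{j\in\mathcal J_{i,f}}\frac{\lambda^C_{i,j}}{\lambda^C_{i,j}+\lambda^I_{i,j}}\in(0,1).$$

For $s>0$, let $Z_s\sim\mathrm{Beta}(ms,ps)$. It has mean $m$ and variance $mp/(s+1)$, so matching two moments gives

$$\mathcal R^a_{i,f}(\mu)=\mathbb E[\min(Z_{s(\mu)}/q,1)],\qquad s(\mu)=\frac{mp}{\mathrm{Var}[Y_\mu]}-1.\tag{2}$$

Lemma 4 will confirm that $0<s(\mu)<\infty$. If $\mathcal J_{i,f}=\varnothing$, then $\mathcal R_{i,f}=0$ and we set $\mathcal R^a_{i,f}=0$. The approximate ratio $\mathcal R^a(\mu)$ is the sum in (1) with $\mathcal R^a_{i,f}$ in place of $\mathcal R_{i,f}$.

*Remark.* Put $\alpha=ms(\mu)$ and $\beta=ps(\mu)$. Splitting the expectation in (2) at $q$ gives $1-I_q(\alpha,\beta)+(m/q)I_q(\alpha+1,\beta)$, where $I_q$ is the regularized incomplete beta function. Hence $\mathcal R^a$ is exactly the expression studied in [1].

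## III. Analysis of the Data Offloading Ratio

In this section, we put the exact and the approximate ratio into a common form. Fix $i,f$ with $x_{i,f}=0$ and $\mathcal J_{i,f}\ne\varnothing$. Since

$$\min(y/q,1)=1-\frac{(q-y)^+}{q},\tag{3}$$

it suffices to study the expected shortfalls $\mathbb E[(q-Y_\mu)^+]$ and $\mathbb E[(q-Z_s)^+]$.

### A. Exact Shortfall

The vector $X(t)=(H_{i,j}(t))_{j\in\mathcal J_{i,f}}$ is a finite irreducible Markov chain. Call the user *idle* when $X(t)=\mathbf 0$, an event of stationary probability $p$.

Started at $\mathbf 0$, the chain alternates between idle periods and excursions away from $\mathbf 0$. By the strong Markov property, their lengths are all independent. The idle periods are exponential with rate $\nu=\sum_{j\in\mathcal J_{i,f}}\lambda^I_{i,j}$. The excursion lengths $\xi_1,\xi_2,\ldots$ are identically distributed and positive, with finite mean. The total length of the excursions made before the idle time exceeds $a$ is therefore the compound Poisson process

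$$T(a)=\sum_{k=1}^{N(a)}\xi_k,$$

where $N$ is a Poisson process of rate $\nu$, independent of the $\xi_k$.

**Lemma 1.** *For all $q\in(0,1)$ and $\mu>0$,*

$$\mathbb E[(q-Y_\mu)^+]=p\,\frac{\mathbb E[W_1(\mu)^+]}{\mu},\qquad\text{where } W_1(t)=qt-T((1-q)t).\tag{4}$$

*Proof.* Given in Appendix A. ∎

### B. Approximate Shortfall

Let $G$ and $G'$ be independent gamma processes. That is, each starts at $0$, has stationary independent increments, and at time $t$ has the gamma distribution with shape $t$ and scale $1$.

**Lemma 2.** *For all $q\in(0,1)$ and $s>0$,*

$$\mathbb E[(q-Z_s)^+]=\frac{\mathbb E[W_2(s)^+]}{s},\qquad\text{where } W_2(t)=qG'(pt)-(1-q)G(mt).\tag{5}$$

*Proof.* Given in Appendix B. ∎

## IV. Effect of User Moving Speed

The right-hand sides of (4) and (5) are both governed by the following averaging inequality.

**Lemma 3.** *Let $W$ have stationary independent increments, with $\mathbb E|W(t)|\le Kt$ for some constant $K$ and all $t\ge0$. Suppose that, for each $t>0$, the distribution of $W(t)$ is unbounded below and $\Pr[W(t)>0]>0$. Then $\mathbb E[W(t)^+]/t$ is strictly decreasing on $(0,\infty)$.*

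*Proof.* Given in Appendix C. ∎

Both $W_1$ and $W_2$ satisfy these hypotheses. Each is a difference of two independent nonnegative processes with stationary independent increments and means proportional to $t$, which gives the bound $Kt$. The variable $W_1(t)$ equals $qt>0$ when $N((1-q)t)=0$. It is unbounded below because this Poisson count is unbounded and the $\xi_k$ are positive and i.i.d. The variable $W_2(t)$ is unbounded in both directions.

### A. Effect on the Communication Duration

**Lemma 4.** *Let $x_{i,f}=0$ and $\mathcal J_{i,f}\ne\varnothing$. For every $q\in(0,1)$, the shortfall $\mathbb E[(q-Y_\mu)^+]$ is strictly decreasing in $\mu$. Moreover, $s(\mu)$ is positive, finite and strictly increasing.*

*Proof.* The first claim follows from Lemmas 1 and 3. Since $0\le Y_\mu\le1$, integrating over $q$ gives

$$2\int_0^1\mathbb E[(q-Y_\mu)^+]\,dq=\mathbb E[(1-Y_\mu)^2]=\mathrm{Var}[Y_\mu]+p^2.$$

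Hence the variance is strictly decreasing on $(0,\infty)$. It lies in $[0,mp]$ because $Y_\mu^2\le Y_\mu$, and by strict monotonicity it attains neither endpoint. The second claim now follows from (2). ∎

### B. Effect on the Data Offloading Ratio

We can now prove the main result.

**Proposition 1.** *In the model of Section II, suppose that some user $i$ and file $f$ satisfy*

$$p^r_{i,f}>0,\qquad x_{i,f}=0,\qquad \mathcal J_{i,f}\ne\varnothing.\tag{6}$$

*Then the exact ratio $\mathcal R(\mu)$ and its beta approximation $\mathcal R^a(\mu)$ are both strictly increasing in $\mu\in(0,\infty)$. If no pair $(i,f)$ satisfies (6), both are constant.*

*Proof.* A pair that violates (6) contributes a constant to either ratio. Consider a pair that satisfies (6). By (3) and Lemma 4, $\mathcal R_{i,f}(\mu)$ is strictly increasing. By Lemmas 2 and 3, $\mathbb E[(q-Z_s)^+]$ is strictly decreasing in $s$, and by Lemma 4, $s(\mu)$ is strictly increasing. So (2) and (3) show that $\mathcal R^a_{i,f}(\mu)$ is strictly increasing too. These terms enter the respective ratios with the positive weight $p^r_{i,f}/N_u$, and summing over the pairs completes the proof. ∎

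*Remark.* The statement for $\mathcal R^a$ is [1, Proposition 2]. The hypothesis there is that some two users with contacts have different caches. It is implicit there that the missing file is requested with positive probability, and the last sentence of Proposition 1 shows that this is necessary.

## V. Conclusions

For the exponential contact model with a fixed transmission rate, we gave a short proof that a common increase in user speed improves data offloading whenever D2D delivery is possible. A higher speed makes a request average over a longer stretch of the contact process, and a longer average has a smaller expected shortfall. The beta approximation behaves in the same way, because raising its concentration lengthens an average of gamma increments. Speed-dependent transmission rates and non-exponential durations are not treated here.

## Appendix

### A. Proof of Lemma 1

Let $L(t)=\int_0^t\mathbf 1\{X(u)=\mathbf 0\}\,du$ be the idle time up to $t$, and put $a=(1-q)\mu$. Then $Y_\mu=1-L(\mu)/\mu$, so

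$$\mu\,(q-Y_\mu)^+=(L(\mu)-a)^+=\int_0^\mu\mathbf 1\{X(t)=\mathbf 0,\ L(\mu)-L(t)>a\}\,dt.$$

The second equality holds on every path, since the integral measures all the idle time in $[0,\mu]$ except its last $a$ units.

By stationarity, $X(t)=\mathbf 0$ has probability $p$. Given this event, the chain starts afresh from $\mathbf 0$ at time $t$. The further time it needs for its new idle time to exceed $a$ is distributed as $a+T(a)$. Taking expectations therefore gives

$$\mu\,\mathbb E[(q-Y_\mu)^+]=p\int_0^\mu\Pr[a+T(a)<\mu-t]\,dt=p\,\mathbb E[(\mu-a-T(a))^+].$$

Since $\mu-a-T(a)=W_1(\mu)$, this is (4). ∎

### B. Proof of Lemma 2

Put $U=G(ms)$ and $V=G'(ps)$. In the coordinates $z=u/(u+v)$ and $w=u+v$, their joint density is proportional to $z^{ms-1}(1-z)^{ps-1}\cdot w^{s-1}e^{-w}$. Thus $U/(U+V)$ is distributed as $Z_s$ and is independent of $U+V$, which has mean $s$. Consequently,

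$$s\,\mathbb E[(q-Z_s)^+]=\mathbb E\Big[(U+V)\Big(q-\frac U{U+V}\Big)^+\Big]=\mathbb E\big[(qV-(1-q)U)^+\big],$$

which is (5). ∎

### C. Proof of Lemma 3

Fix $t>0$ and let $A=\{W(t)>0\}$. Divide $[0,t]$ into $n$ equal intervals. The $n$ increments of $W$ are i.i.d., and $A$ depends only on their sum, so they all have the same expectation on $A$. Adding the first $k$ of them gives, for $u=kt/n$,

$$\mathbb E[W(u)\mathbf 1_A]=\frac ut\,\mathbb E[W(t)^+].\tag{7}$$

Since $\mathbb E|W(u)-W(u')|\le K|u-u'|$, both sides are continuous in $u$. Hence (7) holds for every $u\in(0,t)$.

Now $W(u)\mathbf 1_A\le W(u)^+$, with strict inequality on the event $\{W(u)>0\ge W(t)\}$. This event has positive probability, because $\Pr[W(u)>0]>0$ and the increment $W(t)-W(u)$ is independent of $W(u)$ and unbounded below. Together with (7), this yields $\mathbb E[W(t)^+]/t<\mathbb E[W(u)^+]/u$. ∎
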